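# Forgetting Yields Finite-Time Convergence of Online k-Means and Online EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the streaming form of $k$-means in which each center is the ratio of two exponential moving averages. This is the usual codebook update in vector-quantized autoencoders, and its soft version is online EM for Gaussian mixtures. Its step sizes are random, differ across centers, and are large for rarely used centers. For online $k$-means with such step sizes, known guarantees are asymptotic and the question of rates was left open. For online EM, known rates require the mixing weights to stay away from zero. We prove that, for every bounded distribution, the unmodified update finds an $\epsilon$-approximate fixed point with $\tilde O(k/\epsilon^4)$ samples, even with one sample per round. The bound does not depend on the dimension, the cluster masses, or the separation of the centers, and it is tight for this algorithm up to logarithms. We also obtain rates for the gradient of the $k$-means cost and for the Kullback–Leibler length of a population EM step. The analysis builds on the randomized coordinate update of Wang et al. (2022) for AUPRC maximization. It adds (i) a variance recursion that needs no lower bound on the tracked denominators, and (ii) a doubling argument that charges the movement of the centers to descent at every time scale.

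## 1 INTRODUCTION

Clustering and vector quantization summarize a distribution $\mu$ by centers $c=(c_1,\dots,c_k)$. The standard cost is

$$F(c)=\mathrm E_{x\sim\mu}\min_{i}\|x-c_i\|^2. \tag{1}$$

For streaming data, one moves the nearest center toward each new point, with a step size inversely proportional to the use of that center (MacQueen, 1967; Bottou and Bengio, 1995; Sculley, 2010). A common implementation keeps moving averages of the number and the sum of the points assigned to each center, and takes their ratio (van den Oord et al., 2017). With posterior probabilities in place of hard assignments, the same recursion is online EM (Sato and Ishii, 2000; Cappé and Moulines, 2009).

These step sizes are hard to analyze. They depend on the entire trajectory, and a center that has been idle can jump a constant distance in one round. So et al. (2022) proved asymptotic convergence for a class of online $k$-means algorithms with random, center-specific step sizes, and explicitly left the question of rates open. The theory of online EM meets the same obstacle. It either assumes that the iterates stay away from the boundary of the parameter space (Cappé and Moulines, 2009) or adds a penalty that forces them to (Karimi et al., 2019).

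A related difficulty arises in AUPRC maximization. Wang et al. (2022) track, for each positive example, two sums whose ratio is a precision. If only the sampled rows of this table are updated, each row runs on a random clock that is correlated with the movement of the model. Their remedy is to decay *all* rows in every round. The table becomes a moving average of unbiased estimates with deterministic weights. Its error then obeys a one-step variance recursion, and the drift of the target can be charged to the decrease of the objective.

Moving-average $k$-means maintains a table of this kind, and we analyze the table rather than the centers. The new difficulty is that row $i$ is sampled with probability equal to the mass of cell $i$, which is unknown, changes over time, and may vanish. Our contributions are as follows.

- We prove an $\tilde O(k/\epsilon^4)$ sample complexity for moving-average $k$-means on every bounded distribution, with a linear speed-up in the batch size. The underlying bound is tight up to a logarithmic factor for every choice of the parameters.
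- For bounded densities, we bound the gradient of (1) at the iterates, which is the criterion of So et al. (2022). With one sample per round, the complexity is $\tilde O(1/\epsilon^4)$ for convex support and $\tilde O(1/\epsilon^6)$ for any bounded support. We prove that centers repel each other, so their separation need not be assumed.
- We prove a rate for unregularized online EM for spherical Gaussian mixtures with unknown means and weights. To our knowledge, it is the first that allows the weights to approach zero.

**Table 1:** Guarantees for streaming clustering. Each complexity refers to the criterion of the corresponding result.

| Method | Step sizes | Main requirement | Guarantee |
|---|---|---|---|
| $k$-means (Theorem 1) | count-based | bounded data | $\tilde O(k/\epsilon^4)$ |
| $k$-means (Theorem 4) | count-based | bounded density, bounded convex support | $\tilde O(1/\epsilon^4)$, gradient norm |
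| Online EM (Theorem 5) | count-based | bounded data | $\tilde O(k/\epsilon^4)$ |
| $k$-means (So et al., 2022) | center-specific | density, non-degenerate stationary set | asymptotic |
| $k$-means (Tang and Monteleoni, 2017) | common, deterministic | finite data set | data-dependent rate |
| Online EM (Cappé and Moulines, 2009) | count-based | stability assumed | asymptotic |
| Online EM (Karimi et al., 2019) | count-based | penalty on small weights | $\tilde O(1/\epsilon^4)$, penalty-dependent |

## 2 RELATED WORK

**Online $k$-Means.** MacQueen (1967) showed that the cost of his algorithm converges and that its centroid residual tends to zero on average over time. Tang and Monteleoni (2017) obtained rates on finite data sets after replacing the counts by a common deterministic step size. With a common step size, the standard analysis of SGD (Ghadimi and Lan, 2013) also applies, since (1) has tangent quadratic upper bounds. Schwartzman (2023) bounded the termination time of mini-batch $k$-means with large batches. The closest work is So et al. (2022). With one sample per round, our algorithm has the form of their online $k$-means update.

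**Online EM and Surrogate Methods.** Kunstner et al. (2021) proved a smoothness-free rate for batch EM, measured in Kullback–Leibler (KL) divergence. Le Priol et al. (2021) discuss why stochastic versions of such results are difficult. Online EM is a case of stochastic majorization-minimization (Mairal, 2013; Dieuleveut et al., 2025). The rates of Lyu (2022) for that framework need strongly convex surrogates or an added regularization. In our setting, the curvature of the surrogate in the $i$-th center is proportional to its weight, which can be exponentially small. For hard assignments the objective is also non-smooth.

**Techniques.** Variance recursions for moving averages go back to Wang et al. (2017), and we follow their use in Wang et al. (2022). We also use the free energy of Neal and Hinton (1998), a leave-one-out argument (Bousquet and Elisseeff, 2002), and a diagonal form of the log-determinant potential from online learning (Hazan et al., 2007). Our doubling argument resembles the dyadic proof of the stochastic sewing lemma (Lê, 2020). So et al. (2022) show that distinct centers never merge in finite time, and we need a quantitative version of this fact.

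## 3 MAIN RESULTS

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta_k$ for the probability simplex, and $[U]_i$ for the $i$-th row of a matrix. A parameter $\theta=(w,c)$ consists of positive weights $w\in\Delta_k$ and centers $c_1,\dots,c_k\in\mathbb R^d$. An *assignment* is a measurable map $\pi:\mathbb R^d\to\Delta_k$.

**Preliminaries.** We treat hard and soft clustering together. For a temperature $\tau\ge0$, let

$$\mathcal L(\pi,\theta)=\mathrm E_{x\sim\mu}\sum_{i=1}^k\pi_i(x)\Big(\|x-c_i\|^2+\tau\log\frac{\pi_i(x)}{w_i}\Big),\qquad F(\theta)=\min_\pi\mathcal L(\pi,\theta).$$

Let $\pi^\theta$ denote the minimizing assignment. For $\tau=0$, it selects the nearest center, with ties broken by index, and $F$ is the cost (1). For $\tau>0$,

$$\pi^\theta_i(x)\propto w_ie^{-\|x-c_i\|^2/\tau},\qquad F(\theta)=-\tau\,\mathrm E\log\sum_iw_ie^{-\|x-c_i\|^2/\tau}.$$

Up to scaling and an additive constant, this is the negative log-likelihood of the mixture $\sum_iw_i\mathcal N(c_i,\frac\tau2I)$.

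**Assumption 1.** *The support of $\mu$ and the initial centers lie in a compact convex set $\mathcal K\ni0$ of diameter at most $1$, and $0\le\tau\le1$.*

**Remark 1.** Every problem with bounded data takes this form after translation and rescaling. The distribution may have atoms and need not be a mixture.

Define the mass and the centroid residual of cluster $i$ by

$$P_i(\pi)=\mathrm E[\pi_i(x)],\qquad g_i(\pi,c)=\mathrm E[\pi_i(x)(c_i-x)].$$

At a fixed point of Lloyd's algorithm or EM, the assignment is optimal, each center is the centroid of its cluster, and each weight is the mass of its cluster. We measure the violation of these three conditions by

$$\mathrm{Gap}(\theta;\pi)=\big[\mathcal L(\pi,\theta)-F(\theta)\big]+\sum_i\frac{\|g_i(\pi,c)\|^2}{P_i(\pi)}+\sum_i\big(\sqrt{P_i(\pi)}-\sqrt{w_i}\big)^2, \tag{2}$$

where $0/0=0$, and we set $\mathrm{Gap}(\theta)=\inf_\pi\mathrm{Gap}(\theta;\pi)$. The middle term is exactly the cost saved by moving all centers to their centroids. We call $\theta$ an *$\epsilon$-approximate fixed point* if $\mathrm{Gap}(\theta)\le\epsilon^2$.

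**Remark 2.** This criterion implies the usual near-stationarity for non-smooth functions. If $\tau=0$ and $\mathrm{Gap}(\theta)<\epsilon^2$, then some point within distance $\epsilon$ of $c$ has a Clarke subgradient of norm at most $6\epsilon$ (Lemma 2).

### 3.1 Moving-Average Clustering on Arbitrary Distributions

> **Algorithm 1** Moving-average $k$-means ($\tau=0$) and online EM ($\tau>0$)
>
> 1. **Input:** $\beta\in(0,1/2]$, batch size $B$, initial centers $c_{0,1},\dots,c_{0,k}$
> 2. **Initialize:** $w_{0,i}=1/k$ and $[U_0]_i=w_{0,i}(1,c_{0,i})$
> 3. **for** $t=1,\dots,T$ **do**
> 4. &emsp; Draw $x_{t,1},\dots,x_{t,B}$ independently from $\mu$
> 5. &emsp; $[\widehat S_t]_i=\frac1B\sum_{b=1}^B\pi_i^{\theta_{t-1}}(x_{t,b})\,(1,x_{t,b})$ for all $i$
> 6. &emsp; $U_t=(1-\beta)U_{t-1}+\beta\widehat S_t$
> 7. &emsp; Define $\theta_t=(w_t,c_t)$ by $[U_t]_i=w_{t,i}(1,c_{t,i})$
> 8. **end for**

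For $\tau=0$ and $B=1$, the winning center moves with step size $\beta/w_{t,i}$ and the others stay in place. In the table, however, all rows decay and one random row receives an increment. This is the randomized coordinate update of Wang et al. (2022), without importance weights and without their projection, which keeps denominators away from zero. Our main result shows that no such safeguard is needed.

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy*

$$\frac1T\sum_{t=1}^T\mathrm E\,\mathrm{Gap}(\theta_t)\le\mathcal E:=\frac{40}{\beta T}+\frac{750\,k\beta}{B}\log_2^2\frac8\beta .$$

**Remark 3.** For any $B\le k/\epsilon^2$, taking $\beta=\tilde\Theta(B\epsilon^2/k)$ and $T=\lceil80/(\beta\epsilon^2)\rceil$ gives $\mathcal E\le\epsilon^2$. A uniformly chosen iterate is then an $\epsilon$-approximate fixed point in expectation, after $BT=\tilde O(k/\epsilon^4)$ samples.

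The assignment that certifies the gap is a moving average of past assignments. The main task is to bound the correlation between the noise in the table and the current centers, which were computed from that noise. Over a window of rounds, descent controls movement relative to the weights at the *start* of the window. The variance recursion controls noise relative to the weights at its *end*. These weights can differ by an arbitrary factor.

We therefore split the window in half, and pair the noise of the first half with the movement in the second. Both are then measured by the weights at the midpoint. Repeating this at all dyadic scales costs only the logarithmic factor in $\mathcal E$. Apart from that factor, the bound is sharp.

**Theorem 2.** *Let $\tau=0$. For every $k$, there are a distribution and initial centers satisfying Assumption 1 such that, for all $\beta\in(0,1/2]$, $B$ and $T$,*

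$$\frac1T\sum_{t=1}^T\mathrm E\,\mathrm{Gap}(\theta_t)\ge2^{-12}\min\Big\{1,\ \frac1{\beta T}+\frac{k\beta}B\Big\}.$$

**Remark 4.** With $N=BT\ge k$ samples, the worst-case gap under the best tuning is thus $\tilde\Theta(\sqrt{k/N})$. The lower bound concerns a uniformly chosen iterate of Algorithm 1, and makes no claim about other algorithms.

### 3.2 Gradient Bounds for Online $k$-Means

Let $\tau=0$, and write $P_{t,i}=P_i(\pi^{\theta_t})$ and $g_{t,i}=g_i(\pi^{\theta_t},c_t)$. These are the mass and residual of the actual Voronoi cell. Wherever $F$ is differentiable, $\nabla_{c_i}F(c_t)=2g_{t,i}$. We first consider large batches.

**Theorem 3.** *Under Assumption 1 with $\tau=0$,*

$$\frac1T\sum_{t=1}^T\mathrm E\Big(\sum_i\|g_{t,i}\|\Big)^2\le\frac1{\beta T}+\frac{48k}B.$$

**Remark 5.** With constant $\beta$ and $B=\Theta(k/\epsilon^2)$, the sum of the residual norms is at most $\epsilon$ in expectation after $O(k/\epsilon^4)$ samples.

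Theorem 3 is vacuous for small batches. To cover them, we use an assumption that holds for every bounded density with bounded support.

**Assumption 2.** *The initial centers are distinct. There is $\kappa\ge1$ such that $\mu\{x:a\le\langle v,x\rangle\le a+s\}\le\kappa s$ for all unit vectors $v$, all $a\in\mathbb R$ and all $s\ge0$.*

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\tau=0$, and let $\beta T\ge\log(1+\kappa/\beta)$. Then*

$$\frac1T\sum_{t=1}^T\mathrm E\sum_i\sqrt{P_{t,i}}\,\|g_{t,i}\|\le40\,k\kappa\sqrt{\mathcal E+\beta}. \tag{3}$$

*If, in addition, the support of $\mu$ is convex and contains the initial centers, then*

$$\frac1T\sum_{t=1}^T\mathrm E\|\nabla F(c_t)\|\le C_{\mu,k}\sqrt{\mathcal E+\beta}, \tag{4}$$

*where $C_{\mu,k}$ depends only on $\mu$ and $k$.*

**Remark 6.** Take $B=1$, so that $\beta\le\mathcal E$. By (4), $\tilde O(1/\epsilon^4)$ samples give expected gradient norm at most $\epsilon$. Without convexity, the bound $\|g_{t,i}\|\le P_{t,i}$ gives $\|\frac12\nabla F(c_t)\|^{3/2}\le\sum_i\sqrt{P_{t,i}}\|g_{t,i}\|$. Hence (3) yields the explicit complexity $\tilde O(k^5\kappa^4/\epsilon^6)$. Neither result assumes that stationary points are isolated or non-degenerate.

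### 3.3 Online EM Without a Lower Bound on the Weights

Let $\tau>0$, and let $p_\theta$ be the joint law of a label $i\sim w$ and a point $x\sim\mathcal N(c_i,\frac\tau2I)$. One population EM step maps $\theta$ to $\theta^+$, where

$$w_i^+=P_i(\pi^\theta),\qquad c_i^+=c_i-g_i(\pi^\theta,c)/w_i^+.$$

Following Kunstner et al. (2021), we measure stationarity by $\mathrm{KL}(p_{\theta^+}\|p_\theta)$, which does not depend on the parametrization.

**Theorem 5.** *Under Assumption 1 with $\tau>0$,*

$$\frac1T\sum_{t=1}^T\mathrm E\,\mathrm{KL}\big(p_{\theta_t^+}\,\|\,p_{\theta_t}\big)\le\frac{24\,\mathcal E}{\tau^2}.$$

**Remark 7.** The divergence is at most $\epsilon^2$ after $\tilde O(k/(\tau^4\epsilon^4))$ samples. The dependence on $1/\tau$ is polynomial, although the likelihood ratio of two components can be as large as $e^{1/\tau}$.

## 4 CONCLUSION AND FUTURE WORK

We answered the question of rates raised by So et al. (2022) for the moving-average step-size rule, and obtained a rate for online EM without a floor on the weights. Both results come from treating the cluster statistics as one table whose rows decay together, as in stochastic AUPRC maximization.

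Our results concern stationarity under a fixed distribution, with $\beta$ chosen for the horizon. They do not cover the rule without forgetting, unknown covariances, or a feature map trained jointly with the centers. For small batches and distributions that violate Assumption 2, we bound the gap but not the residual of the exact Voronoi cells. Whether that residual has a comparable rate remains open.

## A NOTATIONS AND BASIC PROPERTIES

Let $\gamma=1-\beta$ and $\pi^t=\pi^{\theta_t}$. Let $\mathrm E_t$ denote expectation given the first $t$ rounds. Define $k\times(d+1)$ matrices by

$$[S(\pi)]_i=\mathrm E_{x\sim\mu}[\pi_i(x)(1,x)],\qquad[\phi(\theta)]_i=\big(\|c_i\|^2-\tau\log w_i,\ -2c_i\big).$$

Write $\phi_t=\phi(\theta_t)$ and $\xi_t=S(\pi^{t-1})-\widehat S_t$, so that $\mathrm E_{t-1}\xi_t=0$. Also let

$$D(\theta,\theta')=\sum_iw_i\|c_i-c_i'\|^2+\tau\,\mathrm{KL}(w\|w'),\qquad\ell_t=\sum_i\log\frac{w_{t,i}}{\gamma w_{t-1,i}}.$$

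**Lemma 1.** *For all $t$, we have $w_t\in\Delta_k$, $w_{t,i}\ge\gamma w_{t-1,i}>0$, $c_{t,i}\in\mathcal K$ and $0\le F(\theta_t)\le1$. Moreover,*

$$\ell_t\ge0,\qquad\sum_{t=1}^T\ell_t\le2k\beta T\quad\text{for every }T, \tag{5}$$

$$\mathcal L(\pi,\theta)-\mathcal L(\pi,\theta')=\langle S(\pi),\phi(\theta)-\phi(\theta')\rangle,\qquad\langle U_t,\phi(\theta)-\phi_t\rangle=D(\theta_t,\theta)\ge0. \tag{6}$$

*Proof.* The first three claims follow by induction. The bound on $F$ holds because all squared distances lie in $[0,1]$. The sum in (5) equals $kT\log(1/\gamma)+\sum_i\log(kw_{T,i})$. Its last term is nonpositive by the AM–GM inequality, and $\log(1/\gamma)\le2\beta$. Both identities in (6) follow by expanding squares. ∎

Since $w_{t,i}\ge\gamma^t/k$, all random variables below are bounded for fixed $t$.

We sometimes process a batch one sample at a time. For a fixed round $t$ and row $i$, put

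$$a_b=\frac\beta B\pi_i^{t-1}(x_{t,b}),\quad Y_b=a_b(1,x_{t,b}),\quad\delta_b=\mathrm E_{t-1}Y_b-Y_b,\quad w^b=\gamma w_{t-1,i}+\sum_{j\le b}a_j. \tag{7}$$

Then $0\le a_b\le\beta/B$, $\|Y_b\|\le\sqrt2a_b$, $\sum_b\delta_b=\beta[\xi_t]_i$ and $w^B=w_{t,i}$.

**Lemma 2.** *If $\tau=0$ and $\mathrm{Gap}(\theta)<\epsilon^2$, there is $c'$ with $\|c'-c\|\le\epsilon$ and $\mathrm{dist}(0,\partial F(c'))\le6\epsilon$.*

*Proof.* Take $\pi$ with $\mathrm{Gap}(\theta;\pi)\le\epsilon^2$. Let $c'$ minimize the continuous coercive function $\mathcal L(\pi,\cdot)-F+\|\cdot-c\|^2$ on $\mathbb R^{kd}$. Comparing with its value at $c$ gives $\|c'-c\|\le\epsilon$. Optimality gives $\nabla\mathcal L(\pi,c')+2(c'-c)\in\partial F(c')$. Finally, $\nabla\mathcal L(\pi,\cdot)$ is $2$-Lipschitz and $\|\nabla\mathcal L(\pi,c)\|^2=4\sum_i\|g_i(\pi,c)\|^2\le4\epsilon^2$. ∎

## B PROOF OF THEOREM 1

For a vector $z$ and a scalar $w>0$, let

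$$\psi(z,w)=\sqrt{w^2+\|z\|^2}-w.$$

This function is positively homogeneous in $(z,w)$ and nonincreasing in $w$. Its gradient in $z$ has norm at most $1$ and is $(1/w)$-Lipschitz. Furthermore,

$$\psi(z,w)\ge\frac{\|z\|^2}{2w+\|z\|},\qquad s\|z\|\le\psi(z,w)+ws^2\quad\text{for }s\in[0,1]. \tag{8}$$

The first inequality follows from $\psi=\|z\|^2/(\sqrt{w^2+\|z\|^2}+w)$. The second follows from $\sqrt{w^2+\|z\|^2}\ge s\|z\|+\sqrt{1-s^2}\,w$.

For $0\le u\le t$ and a window length $L\ge1$, define

$$Z_{u,t}=\beta\sum_{s=u+1}^t\gamma^{t-s}\xi_s,\qquad Z_t^L=Z_{(t-L)_+,t},\qquad\Psi_t^L=\sum_i\psi([Z_t^L]_i,w_{t,i}).$$

We measure the correlation between the noise and the iterates by

$$G_L=\frac1{1-\gamma^L}\max_{0\le T'\le T}\sum_{t=1}^{T'}\mathrm E\langle Z_t^L,\phi_t\rangle\ \ge0.$$

Finally, let $M=20k\beta T/B$ and $J=3\log_2(8/\beta)\ge12$. We begin with the size of the noise.

**Lemma 3 (Variance recursion).** *For every $L$, $\ \sum_{t=1}^T\mathrm E\Psi_t^L\le(1-\gamma^L)M$.*

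*Proof.* Fix $u<t$ and a row $i$, and use the notation (7). Put $z^b=\gamma[Z_{u,t-1}]_i+\sum_{j\le b}\delta_j$, so that $z^B=[Z_{u,t}]_i$. Condition on everything drawn before $x_{t,b}$, and write $w=w^{b-1}$. The properties of $\psi$ give

$$\psi(z^b,w^b)\le\psi(z^b,w)\le\psi(z^{b-1},w)+\langle\nabla_z\psi(z^{b-1},w),\delta_b\rangle+\omega(\|\delta_b\|),$$

where $\omega(s)=\int_0^s\min\{v/w,2\}\,dv$. The inner product has conditional mean zero.

The function $\omega$ is convex and increasing, and $\|\delta_b\|\le\sqrt2(a_b+\mathrm Ea_b)$. Therefore, in conditional expectation,

$$\mathrm E\,\omega(\|\delta_b\|)\le\mathrm E\,\omega(2\sqrt2a_b)\le\mathrm E\min\Big\{\frac{4a_b^2}w,4\sqrt2a_b\Big\}\le10\,\mathrm E\frac{a_b^2}{w+a_b}\le\frac{10\beta}B\mathrm E\log\frac{w^b}{w^{b-1}}.$$

The third inequality bounds the minimum by the average with weights $w/(w+a_b)$ and $a_b/(w+a_b)$.

By homogeneity, $\psi(z^0,w^0)=\gamma\,\psi([Z_{u,t-1}]_i,w_{t-1,i})$. This step uses the fact that every row decays in every round. Summing over $b$ and $i$ gives

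$$\mathrm E\sum_i\psi([Z_{u,t}]_i,w_{t,i})\le\gamma\,\mathrm E\sum_i\psi([Z_{u,t-1}]_i,w_{t-1,i})+\frac{10\beta}B\mathrm E\ell_t.$$

Unroll this recursion down to $u=(t-L)_+$, where $Z_{u,u}=0$, and sum over $t$. Each $\mathrm E\ell_s$ receives a coefficient of at most $10(1-\gamma^L)/B$, so (5) finishes the proof. ∎

Next we charge movement to descent. Define the excess cost of recent assignments at the current parameter,

$$H_t^L=\beta\sum_{s=(t-L)_++1}^t\gamma^{t-s}\big[\mathcal L(\pi^{s-1},\theta_t)-F(\theta_t)\big]\ \ge0.$$

**Lemma 4 (Movement).** *For every $L$,*

$$\gamma^L\sum_{L<t\le T}\mathrm ED(\theta_{t-L},\theta_t)+\sum_{t=1}^T\mathrm EH_t^L\le(1-\gamma^L)\Big(\frac1\beta+G_L\Big).$$

*Proof.* By (6),

$$\langle U_s,\phi_s\rangle\le\langle U_s,\phi_{s-1}\rangle=\gamma\langle U_{s-1},\phi_{s-1}\rangle+\beta\langle\widehat S_s,\phi_{s-1}\rangle.$$

Unroll this inequality from $t$ down to $u=(t-L)_+$. On the left, substitute $U_t=\gamma^{t-u}U_u+\beta\sum_{s=u+1}^t\gamma^{t-s}\widehat S_s$. Using (6) again, we get

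$$\gamma^{t-u}D(\theta_u,\theta_t)\le\beta\sum_{s=u+1}^t\gamma^{t-s}\langle\widehat S_s,\phi_{s-1}-\phi_t\rangle.$$

Since $\mathcal L(\pi^{s-1},\theta_{s-1})=F(\theta_{s-1})$ and $\mathrm E\langle\xi_s,\phi_{s-1}\rangle=0$,

$$\mathrm E\langle\widehat S_s,\phi_{s-1}-\phi_t\rangle=\mathrm E\big[F(\theta_{s-1})-\mathcal L(\pi^{s-1},\theta_t)\big]+\mathrm E\langle\xi_s,\phi_t\rangle. \tag{9}$$

Hence

$$\gamma^{t-u}\mathrm ED(\theta_u,\theta_t)+\mathrm EH_t^L\le\beta\sum_{s=u+1}^t\gamma^{t-s}\mathrm E[F(\theta_{s-1})-F(\theta_t)]+\mathrm E\langle Z_t^L,\phi_t\rangle.$$

Now sum over $t\le T$. For a fixed lag $j=t-s$, the differences of $F$ telescope to at most $j+1$. The claim follows because

$$\beta\sum_{j=0}^{L-1}(j+1)\gamma^j=\frac{1-\gamma^L}\beta-L\gamma^L.\qquad∎$$

It remains to bound $G_L$. We start with windows of one round.

**Lemma 5 (One round).** *We have $\mathrm E\langle\beta\xi_t,\phi_t\rangle\le\frac{12\beta}B\mathrm E\ell_t$. Consequently, $G_1\le2M$.*

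*Proof.* Fix $t$ and $i$, and use (7). Removing sample $b$ leaves the row $[U_t]_i-Y_b=w^{-b}(1,c^{-b})$, where $w^{-b}=w_{t,i}-a_b\ge w^{b-1}>0$ and $c^{-b}\in\mathcal K$. Let

$$\phi^{-b}=(\|c^{-b}\|^2-\tau\log w^{-b},\,-2c^{-b}).$$

This vector does not depend on $x_{t,b}$, so $\mathrm E\langle\delta_b,\phi^{-b}\rangle=0$. Also,

$$\|c_{t,i}-c^{-b}\|=\frac{a_b}{w_{t,i}}\|x_{t,b}-c^{-b}\|\le\log\frac{w_{t,i}}{w^{-b}}\le\log\frac{w^b}{w^{b-1}}.$$

Thus $\|[\phi_t]_i-\phi^{-b}\|\le(2\sqrt2+\tau)\log(w^b/w^{b-1})\le4\log(w^b/w^{b-1})$. Since $\|\delta_b\|\le3\beta/B$, summing over $b$ and $i$ proves the first claim. By (5), $G_1\le24k\beta T/B\le2M$. ∎

**Lemma 6 (Doubling).** *For every $L\in\{1,2,4,\dots\}$, $\ 1/\beta+G_L\le3/\beta+4J^2M$.*

*Proof.* Put

$$A=L\log(1/\gamma),\qquad\eta=e^{-A/2}/J,\qquad\alpha_L=(3+A)e^{-A/2}.$$

Note that $\eta\le1$ and $\eta A\le1$. For $t\le L$ we have $Z_t^{2L}=Z_t^L$. For $t>L$, let $v=t-L$. Then $Z_t^{2L}=Z_t^L+\gamma^LZ_v^L$, and so

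$$\langle Z_t^{2L},\phi_t\rangle=\langle Z_t^L,\phi_t\rangle+\gamma^L\langle Z_v^L,\phi_v\rangle+\gamma^L\langle Z_v^L,\phi_t-\phi_v\rangle. \tag{10}$$

We bound the last term row by row. Let $z=[Z_v^L]_i$, and let $z_0$ be its first coordinate. Put $w=w_{v,i}$, $\sigma=\|c_{t,i}-c_{v,i}\|\le1$ and $\lambda=\log(w_{t,i}/w)\ge-A$. The definition of $\phi$ gives

$$\langle z,[\phi_t-\phi_v]_i\rangle\le3\sigma\|z\|-\tau z_0\lambda.$$

By (8) with $s=\eta\sigma$, we have $\sigma\|z\|\le\psi(z,w)/\eta+\eta w\sigma^2$. We claim that also

$$-z_0\lambda\le\psi(z,w)/\eta+\eta w\lambda^2.$$

If $\eta|\lambda|\le1$, this follows from (8). Otherwise $\eta\lambda>1$, because $\eta\lambda\ge-\eta A\ge-1$. The quantity $-z_0$ is at most the discounted mass that row $i$ received during the window, and hence at most $w$. Therefore $-z_0\lambda\le w\lambda\le\eta w\lambda^2$, which proves the claim.

For $\lambda\ge-A$ we have $\lambda^2\le(2+A)(e^\lambda-1-\lambda)$. This is clear for $\lambda\ge0$. For $\lambda=-a<0$, it follows from $e^{-a}\ge(2-a)/(2+a)$. Summed over the rows, $w(e^\lambda-1-\lambda)$ equals $\mathrm{KL}(w_v\|w_t)$. Using $\tau\le1$, we conclude that

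$$\langle Z_v^L,\phi_t-\phi_v\rangle\le\frac4\eta\Psi_v^L+(3+A)\eta\,D(\theta_v,\theta_t).$$

Multiplying by $\gamma^L=e^{-A}$ gives

$$\gamma^L\langle Z_v^L,\phi_t-\phi_v\rangle\le\frac{\alpha_L}J\Big(2J^2\Psi_v^L+\gamma^LD(\theta_v,\theta_t)\Big).$$

Insert this into (10), sum over $t\le T'$, and take expectations. Lemmas 3 and 4 yield

$$(1-\gamma^{2L})G_{2L}\le(1+\gamma^L)(1-\gamma^L)G_L+\frac{\alpha_L}J(1-\gamma^L)\Big(2J^2M+\frac1\beta+G_L\Big).$$

Thus $X_L=G_L+1/\beta+2J^2M$ satisfies $X_{2L}\le(1+\alpha_L/J)X_L$.

The function $(3+A)e^{-A/2}$ decreases from $3$ on $[0,\infty)$, and $A\ge\beta L$. Summing over powers of two,

$$\sum_L\alpha_L\le3\lceil\log_2(1/\beta)\rceil+\sum_{j\ge0}(3+2^j)e^{-2^{j-1}}\le3\log_2(1/\beta)+9=J.$$

Hence $X_L\le eX_1$. By Lemma 5,

$$\frac1\beta+G_L\le\frac e\beta+2eM+(2e-2)J^2M\le\frac3\beta+4J^2M.\qquad∎$$

**Completing the proof.** Consider the assignment

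$$\bar\pi^t=\beta\sum_{s=1}^t\gamma^{t-s}\pi^{s-1}+\gamma^t\pi^t,$$

and fix a power of two $L\ge T$. Since $\mathcal L$ is convex in $\pi$, we have $\mathcal L(\bar\pi^t,\theta_t)-F(\theta_t)\le H_t^L$. Lemmas 4 and 6 give

$$\sum_{t=1}^T\mathrm EH_t^L\le\frac3\beta+4J^2M.$$

Next, $S(\bar\pi^t)-U_t=Z_t^L+\gamma^t(S(\pi^t)-U_0)$. The row norms of $S(\pi^t)-U_0$ sum to at most $2\sqrt2$. Since $\psi$ is $1$-Lipschitz in $z$,

$$\chi_t:=\sum_i\psi\big([S(\bar\pi^t)-U_t]_i,w_{t,i}\big)\le\Psi_t^L+3\gamma^t.$$

Lemma 3 then gives $\sum_{t=1}^T\mathrm E\chi_t\le M+3/\beta$.

Fix a row. Write $z=[S(\bar\pi^t)-U_t]_i$, $w=w_{t,i}$, $\bar P=P_i(\bar\pi^t)$ and $\bar g=g_i(\bar\pi^t,c_t)$. If $z=(z_0,z')$, then $\bar P-w=z_0$ and $\bar g=z_0c_{t,i}-z'$. Hence $|\bar P-w|\le\|z\|$ and $\|\bar g\|\le\min\{\sqrt2\|z\|,\bar P\}$. By (8),

$$\psi(z,w)\ge\frac{\|z\|^2}{2\bar P+3\|z\|}\ge\frac{\|\bar g\|^2}{4\bar P+3\sqrt2\|\bar g\|}\ge\frac{\|\bar g\|^2}{9\bar P},$$

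$$\psi(z,w)\ge\frac{(\bar P-w)^2}{2w+|\bar P-w|}\ge\frac13\big(\sqrt{\bar P}-\sqrt w\big)^2.$$

Therefore $\mathrm{Gap}(\theta_t)\le H_t^L+12\chi_t$, and

$$\sum_{t=1}^T\mathrm E\,\mathrm{Gap}(\theta_t)\le\frac{39}\beta+(4J^2+12)M\le T\mathcal E.\qquad∎$$

## C PROOF OF THEOREM 2

Let $e_0,\dots,e_k$ be orthonormal. Let $\mu$ be uniform on the points $\frac12e_i+\frac\varsigma8e_0$, where $1\le i\le k$ and $\varsigma=\pm1$. Start from $c_{0,i}=\frac12e_i+\frac18e_0$. Assumption 1 holds with $\mathcal K$ the convex hull of these points and $0$.

Suppose that $c_j=\frac12e_j+\frac{y_j}8e_0$ with $|y_j|\le1$ for all $j$. The squared distance from the point $(i,\varsigma)$ to $c_j$ is

$$\tfrac12\mathbf 1\{i\ne j\}+(\varsigma-y_j)^2/64.$$

So this point is assigned to center $i$, and the centers keep this form in all rounds.

Let an assignment $\pi$ send total mass $m$ to wrong centers. The first term of (2) is at least $7m/16$. The second is at least the saving from replacing every $y_j$ by $0$. For a point with sign $\varsigma$ assigned to $j$, this saving is $(y_j^2-2\varsigma y_j)/64\in[-1/64,3/64]$. The second term is thus at least $\frac1{64k}\sum_iy_i^2-m/16$. Consequently,

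$$\mathrm{Gap}(\theta_t)\ge\frac1{64k}\sum_iy_{t,i}^2.$$

Fix $i$ and $t$, and list the $tB$ samples in order. If sample $j$ is drawn in round $s$, let $q_j=\gamma^{t-s}\beta/B$. Let $I_j$ indicate that it belongs to cluster $i$. Then $w_{t,i}=\gamma^t/k+\sum_jq_jI_j$ has mean $1/k$. Averaging over the independent signs gives

$$\mathrm Ey_{t,i}^2=\mathrm E\,\frac{\gamma^{2t}/k^2+\sum_jq_j^2I_j}{w_{t,i}^2}.$$

If $k\beta\le B$, then $\mathrm E[w_{t,i}\mid I_j=1]\le2/k$. By Jensen's inequality,

$$\mathrm Ey_{t,i}^2\ge\gamma^{2t}+\frac k4\sum_jq_j^2\ge\gamma^{2t}+\frac{k\beta}{8B}(1-\gamma^{2t})\ge\max\Big\{\gamma^{2t},\frac{k\beta}{8B}\Big\}.$$

Here $\gamma^{2t}\ge1/16$ for $t\le1/\beta$, so the average of $\gamma^{2t}$ over $t\le T$ is at least $\frac1{32}\min\{1,1/(\beta T)\}$.

If $k\beta>B$, condition on $j$ being the last sample from cluster $i$, drawn in round $s$. The conditional mean of $w_{t,i}$ is at most $q_j+\gamma^{t-s}/k\le2q_j$. So the conditional mean of $y_{t,i}^2$ is at least $1/4$. If cluster $i$ has received no sample, then $y_{t,i}=1$.

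In both cases, the time average of $\mathrm Ey_{t,i}^2$ is at least $\frac1{64}\min\{1,\frac1{\beta T}+\frac{k\beta}B\}$. ∎

## D PROOF OF THEOREM 3

By (6),

$$D(\theta_t,\theta_{t-1})+\gamma D(\theta_{t-1},\theta_t)=\beta\langle\widehat S_t,\phi_{t-1}-\phi_t\rangle.$$

Using (9) with $s=t$ and Lemma 5, we obtain

$$\mathrm ED(\theta_t,\theta_{t-1})\le\beta\,\mathrm E[F(\theta_{t-1})-F(\theta_t)]+\frac{12\beta}B\mathrm E\ell_t.$$

Let $\hat g_{t,i}=\frac1B\sum_b\pi_i^{t-1}(x_{t,b})(c_{t-1,i}-x_{t,b})$. Then $\mathrm E_{t-1}\hat g_{t,i}=g_{t-1,i}$ and $w_{t,i}(c_{t,i}-c_{t-1,i})=-\beta\hat g_{t,i}$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathrm ED(\theta_t,\theta_{t-1})=\beta^2\,\mathrm E\sum_i\frac{\|\hat g_{t,i}\|^2}{w_{t,i}}\ge\beta^2\,\mathrm E\Big(\sum_i\|\hat g_{t,i}\|\Big)^2\ge\beta^2\,\mathrm E\Big(\sum_i\|g_{t-1,i}\|\Big)^2.$$

Extend the run by one round and sum over $t=2,\dots,T+1$. By (5),

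$$\beta^2\sum_{t=1}^T\mathrm E\Big(\sum_i\|g_{t,i}\|\Big)^2\le\beta+\frac{48k\beta^2T}B.\qquad∎$$

## E PROOF OF THEOREM 4

Consider a parameter $\theta$ with distinct centers in $\mathcal K$. Let $V_i$ be its Voronoi cells, with masses $P_i$ and residuals $g_i$. For $i\ne j$, put

$$r_{ij}=\|c_i-c_j\|,\qquad h_{ij}(x)=\Big\langle x-\frac{c_i+c_j}2,\frac{c_i-c_j}{r_{ij}}\Big\rangle.$$

The affine function $h_{ij}$ is nonnegative on $V_i$ and nonpositive on $V_j$. If $0\le f\le\mathbf 1_{V_i}$ and $\mathrm Ef=m$, Assumption 2 gives

$$\mathrm E\big[f\min\{h_{ij},m/\kappa\}\big]\ge\int_0^{m/\kappa}(m-\kappa s)\,ds=\frac{m^2}{2\kappa}. \tag{11}$$

Define

$$W_i=w_i+P_i+\beta,\qquad\rho(\theta)=\sum_{i\ne j}\frac{P_i^2}{W_i(\kappa r_{ij}+\beta)}.$$

The next lemma shows that a center with a sizable cell is rarely close to another center.

**Lemma 7 (Repulsion).** *Under the conditions for (3), the centers remain distinct and $\frac1T\sum_{t=1}^T\mathrm E\rho(\theta_t)\le36k^2$.*

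*Proof.* Consider one round that starts from $\theta$, and mark updated quantities by primes. With $\nu_i=\gamma w_i/w_i'\in(0,1]$, the update is the convex combination

$$c_i'=\nu_ic_i+\frac\beta{Bw_i'}\sum_{b:\,x_b\in V_i}x_b.$$

We have $h_{ij}(c_i)=r_{ij}/2=-h_{ij}(c_j)$ and $w_i'\le W_i$. Therefore

$$r_{ij}'\ge h_{ij}(c_i')-h_{ij}(c_j')\ge\frac{\nu_i+\nu_j}2r_{ij}+\frac\beta{BW_i}\sum_{b:\,x_b\in V_i}h_{ij}(x_b)>0.$$

Since $(\nu_i+\nu_j)/2\ge\nu_i\nu_j$, it follows that

$$\kappa r_{ij}'+\beta\ge\nu_i\nu_j(\kappa r_{ij}+\beta)(1+Q_{ij}),$$

where

$$Q_{ij}=\frac\beta{W_i(\kappa r_{ij}+\beta)}\cdot\frac1B\sum_{b:\,x_b\in V_i}\min\{\kappa h_{ij}(x_b),P_i\}\in[0,1].$$

By (11), the conditional mean of $\sum_{i\ne j}Q_{ij}$ is at least $\beta\rho(\theta)/2$.

Take logarithms and use $\log(1+Q)\ge Q/2$ on $[0,1]$. Sum over ordered pairs and over rounds $2,\dots,T+1$. As $0\le r_{ij}\le1$, the distances telescope, and (5) gives

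$$\frac\beta4\sum_{t=1}^T\mathrm E\rho(\theta_t)\le k^2\log\Big(1+\frac\kappa\beta\Big)+2k\,\mathrm E\sum_{t=2}^{T+1}\ell_t\le9k^2\beta T.\qquad∎$$

**Lemma 8.** *For every $\theta$ with distinct centers in $\mathcal K$,*

$$\sum_i\sqrt{P_i}\|g_i\|\le3\sqrt{\mathrm{Gap}(\theta)}+k\beta+6\kappa\sqrt{\rho(\theta)\,(\mathrm{Gap}(\theta)+\beta)}.$$

*Proof.* Fix an assignment $\pi$. Write $\mathcal G=\mathrm{Gap}(\theta;\pi)$, $\bar P_i=P_i(\pi)$, $\bar g_i=g_i(\pi,c)$ and $\zeta_i=(\sqrt{\bar P_i}-\sqrt{w_i})^2$. For $i\ne j$, let $m_{ij}=\mathrm E[\mathbf 1_{V_i}\pi_j]$, and put

$$m_i=\mathrm E|\pi_i-\mathbf 1_{V_i}|=\sum_{j\ne i}(m_{ij}+m_{ji}).$$

Since $\|x-c_j\|^2-\|x-c_i\|^2=2r_{ij}h_{ij}(x)$, inequality (11) gives $\mathcal G\ge\sum_{i\ne j}r_{ij}m_{ij}^2/\kappa$. Also $\sum_{i\ne j}m_{ij}^2\le1$, so

$$\sum_{i\ne j}(\kappa r_{ij}+\beta)m_{ij}^2\le\kappa^2(\mathcal G+\beta).$$

By the Cauchy–Schwarz inequality,

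$$\sum_i\frac{P_im_i}{\sqrt{W_i}}\le2\kappa\sqrt{\rho(\theta)(\mathcal G+\beta)}. \tag{12}$$

If $W_i\le6P_i$, then $\|g_i\|\le\|\bar g_i\|+m_i$ implies

$$\sqrt{P_i}\|g_i\|\le\|\bar g_i\|+\sqrt6\,\frac{P_im_i}{\sqrt{W_i}}.$$

Suppose instead that $W_i>6P_i$. From $w_i\le2\bar P_i+2\zeta_i$ and $\bar P_i\le P_i+m_i$, we get $W_i\le3P_i+2m_i+2\zeta_i+\beta$. Hence $W_i\le4m_i+4\zeta_i+2\beta$, and

$$\sqrt{P_i}\|g_i\|\le P_i^{3/2}\le\frac{P_i}{\sqrt{6W_i}}W_i\le\frac4{\sqrt6}\frac{P_im_i}{\sqrt{W_i}}+\zeta_i+\beta.$$

In both cases, $\sqrt{P_i}\|g_i\|\le\|\bar g_i\|+3P_im_i/\sqrt{W_i}+\zeta_i+\beta$. We have $\sum_i\|\bar g_i\|\le\sqrt{\mathcal G}$ and $\sum_i\zeta_i\le\min\{2,\mathcal G\}\le2\sqrt{\mathcal G}$. Sum over $i$, apply (12), and take the infimum over $\pi$. ∎

**Proof of (3).** Average Lemma 8 over the iterates. By the Cauchy–Schwarz inequality, Theorem 1 and Lemma 7, the left side of (3) is at most

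$$3\sqrt{\mathcal E}+k\beta+36k\kappa\sqrt{\mathcal E+\beta}\le40k\kappa\sqrt{\mathcal E+\beta}.$$

**Proof of (4).** The centers stay in the support, since it is convex. We claim that there is $p\in(0,1]$, depending only on $\mu$ and $k$, such that all configurations of distinct centers in the support satisfy

$$\sum_i\sqrt{P_i}\|g_i\|\le p\quad\Longrightarrow\quad\min_iP_i\ge p.$$

Suppose not. By compactness, there are configurations $c^n\to c^*$ and an index $j$ with $\sum_i\sqrt{P_i}\|g_i\|\to0$ and $P_j\to0$. A sufficiently small ball around $c_j^*$ has positive mass. For large $n$, it is assigned entirely to centers that converge to $c_j^*$. Along a subsequence, some fixed $i\ne j$ therefore has $r_{ij}\to0$ and $P_i\ge p_0>0$. By (11),

$$\|g_i\|\ge\mathrm E\big[\mathbf 1_{V_i}(h_{ij}-r_{ij}/2)\big]\ge\frac{p_0^2}{2\kappa}-\frac{r_{ij}}2.$$

This contradicts $\sqrt{P_i}\|g_i\|\to0$ and proves the claim.

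Since $\sum_i\|g_i\|\le1$, the claim implies $\sum_i\|g_i\|\le p^{-1}\sum_i\sqrt{P_i}\|g_i\|$ for every such configuration. Hyperplanes have zero mass, so $F$ is differentiable at distinct centers by dominated convergence, and $\|\nabla F\|\le2\sum_i\|g_i\|$. Thus (4) follows from (3) with $C_{\mu,k}=80k\kappa/p$. ∎

## F PROOF OF THEOREM 5

Fix $\theta$ with centers in $\mathcal K$ and an assignment $\pi$. Let $\mathcal G_1,\mathcal G_2,\mathcal G_3$ be the three terms of (2), and let $\mathcal G$ be their sum. Write $g_i=g_i(\pi^\theta,c)$, $\bar P_i=P_i(\pi)$ and $\bar g_i=g_i(\pi,c)$, and put

$$h_i=\Big(\mathrm E\big(\sqrt{\pi_i}-\sqrt{\pi_i^\theta}\big)^2\Big)^{1/2}.$$

We have $\mathcal G_1=\tau\,\mathrm E\,\mathrm{KL}(\pi(x)\|\pi^\theta(x))\ge\tau\sum_ih_i^2$. The triangle and Cauchy–Schwarz inequalities in $L^2(\mu)$ give

$$\Big|\sqrt{w_i^+}-\sqrt{\bar P_i}\Big|\le h_i,\qquad\|g_i-\bar g_i\|\le h_i\Big(\sqrt{w_i^+}+\sqrt{\bar P_i}\Big).$$

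If $\sqrt{w_i^+}\le h_i$, then $\|g_i\|/\sqrt{w_i^+}\le h_i$, because $\|g_i\|\le w_i^+$. Otherwise $\sqrt{\bar P_i}\le2\sqrt{w_i^+}$, and so

$$\frac{\|g_i\|}{\sqrt{w_i^+}}\le\frac{2\|\bar g_i\|}{\sqrt{\bar P_i}}+3h_i.$$

Squaring and summing,

$$\sum_iw_i^+\|c_i^+-c_i\|^2=\sum_i\frac{\|g_i\|^2}{w_i^+}\le8\mathcal G_2+\frac{18\mathcal G_1}\tau\le\frac{18\mathcal G}\tau.$$

For the weights, we use a standard inequality (Birgé and Massart, 1998). For probability vectors $p$ and $q$ with $q>0$,

$$\mathrm{KL}(p\|q)\le\Big(2+\log\max_i\frac{p_i}{q_i}\Big)\sum_i(\sqrt{p_i}-\sqrt{q_i})^2.$$

Squared distances lie in $[0,1]$, so $\pi_i^\theta(x)\le e^{1/\tau}w_i$ on $\mathcal K$, and hence $w_i^+\le e^{1/\tau}w_i$. It follows that

$$\mathrm{KL}(w^+\|w)\le\Big(2+\frac1\tau\Big)\Big(\frac{2\mathcal G_1}\tau+2\mathcal G_3\Big)\le\frac{6\mathcal G}{\tau^2}.$$

Combining the two bounds,

$$\mathrm{KL}(p_{\theta^+}\|p_\theta)=\mathrm{KL}(w^+\|w)+\frac1\tau\sum_iw_i^+\|c_i^+-c_i\|^2\le\frac{24\,\mathcal G}{\tau^2}.$$

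Taking the infimum over $\pi$ and applying Theorem 1 completes the proof. ∎
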